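# Universality of Sensitivity Encoding with Application to the Worst-Case Complexity of Partially Parallel MR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much an algorithm for partially parallel imaging (PPI) can gain, in the worst case, from the structure of its matrix. Fix K ≥ 2 continuous periodic sensitivities, one of them nowhere zero, and a reduction factor strictly between 1 and K. We show that after an arbitrarily small, size-dependent perturbation of the sensitivities, the choice of mask alone can reproduce any sparse square matrix, up to an identity block and changes of variables. If the matrix has polylogarithmically many bits per entry and nonzeros per row and column, then its dimension and singular values are preserved within polylogarithmic factors. A second construction achieves subpolynomial losses with one coil, a binary sensitivity, and a fixed mask. Consequently, in exact arithmetic, any exponents of size and condition number attained for total variation reconstruction in this model are also attained for general sparse linear systems. For the least squares subproblem on power-of-two grids, the converse holds as well. The hard masks and sensitivities are specially designed.

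**Key words.** image reconstruction, sensitivity encoding, sparse linear systems, condition number, complexity

**AMS subject classifications.** 65F10, 65Y20, 68Q17, 68U10

## 1. Introduction

In this paper we study the limits of fast reconstruction in partially parallel imaging (PPI). An image u with N = n² pixels is observed by K coils. Coil j multiplies the image by a diagonal sensitivity matrix $S_j$ and records the Fourier coefficients selected by a mask M. With $\mathcal F$ the unitary two-dimensional Fourier transform, the acquisition matrix is

$$A=(M\mathcal FS_1;\ \dots;\ M\mathcal FS_K).\tag{1}$$

Chen, Hager, Huang, Phan, Ye, and Yin [4] give splitting algorithms for the total variation (TV) model

$$\min_u\ \|u\|_{TV}+\lambda\|Au-f\|^2.\tag{2}$$

Their alternating minimization (AM) algorithm treats the penalized problem

$$\min_{u,v}\ \|v\|_{TV}+\lambda\|Au-f\|^2+\alpha\|v-u\|^2\tag{3}$$

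by alternating TV denoising with the least squares problem

$$\min_u\ \lambda\|Au-f\|^2+\alpha\|v-u\|^2.\tag{4}$$

They prove that AM contracts by the factor $2\alpha/(2\alpha+\sigma)$, where $\sigma=2\lambda\sigma_{\min}(A)^2$. This algorithm applies to any matrix, while their second algorithm is tailored to (1).

How much more could be gained from (1)? Let κ bound the condition number of the normal equations. Up to logarithms, conjugate gradients solves (4) in $\min\{N\sqrt\kappa,N^2\}$ operations, just as it solves a general sparse system. Since (1) contains only one Fourier transform and one shared mask, one might hope for a splitting or preconditioner that does polynomially better.

We prove that such a method, if valid for all masks and sensitivities, would give the same improvement for all sparse linear systems. This remains true if the method is only required to work in a small uniform neighborhood of one array of K ≥ 2 continuous periodic sensitivities, one of them nowhere zero. It is also true for a single coil whose sensitivity may vanish. The method may inspect and precondition A in any way, provided that this work is counted.

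The result is a reduction, so it does not give an unconditional superlinear bound on running time. The instances are artificial, and those for (2) and (3) are weakly regularized. We make no claim about the radial and Poisson masks tested in [4].

Section 2 reviews earlier work. Section 3 gives the two constructions. Section 4 derives the complexity results and shows how close to one the contraction factor of AM can be.

**Notation.** Unmarked norms are Euclidean or spectral, * is the conjugate transpose, and semicolons denote stacking. The isotropic TV seminorm satisfies $\|u\|_{TV}\le\sqrt{8N}\|u\|$. Pixels and frequencies are indexed by $\mathbb Z_n^2$. A 2π-periodic function $s_j$ on $\mathbb R^2$ defines $S_j$ through its samples $s_j(2\pi x/n)$. Multiplication by $e_\nu(\theta)=e^{i\nu\cdot\theta}$ changes the Fourier coefficients $y(\xi)$ into $y(\xi-\nu)$. We count expected operations in exact arithmetic, with roots of unity and samples of fixed sensitivities available at unit cost.

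## 2. Related work

Conjugate gradients was applied to sensitivity encoding by Pruessmann et al. [15]. Circulant preconditioners are effective in experiments [11], and regular masks allow fast direct solution; see, for example, [14]. These results do not improve the worst-case exponents for arbitrary masks.

Dereziński, Epperly, and Meyer [7] show that conjugate gradients is optimal for general systems among algorithms that access the matrix only through products with vectors. Such bounds do not apply to an algorithm that reads M and the $S_j$. For explicitly given sparse, polynomially conditioned systems, Kelner [10] obtains nearly quadratic bit complexity. Bafna and Vyas [1] derive quadratic hardness of sparse systems from a conjecture about computing rank.

The closest work is that of Kyng and Zhang [12]. They reduce general linear systems to several structured classes, including matrices arising from TV problems on graphs. Their reductions have nearly linear size but allow the condition number to grow polynomially. We follow their program for the class (1). Our losses in conditioning are subpolynomial, which allows the exponent of κ to be transferred as well.

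Several ingredients are classical. Turning a circuit into a linear system is a standard device, as in [16], and we route data with the Beneš network [2, 17]. That network is also used in [5] to write sparse matrices as products of butterfly matrices. Arbitrary matrices are long products of circulant and diagonal matrices [9]. In (1), however, only one transform is available. Our single-coil construction uses the switching components of discrete tomography. It is related to the polynomial-size universality theorem of De Loera and Onn for three-way line sums [6].

## 3. Proposed constructions

### 3.1. Representation of one matrix by another

Let ℓ ≥ 2 be an integer. A real square matrix is *ℓ-sparse* if its order is at most $2^\ell$, it has at most ℓ nonzeros in each row and column, and its entries are multiples of $2^{-\ell}$ in [−1, 1].

We say that A *represents* a square matrix B with *distortion* γ ≥ 1 if

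$$A=U\begin{pmatrix}B&0\\0&I\end{pmatrix}V,\tag{5}$$

where V is invertible, U has a left inverse $U^-$, and $U,U^-,V,V^{-1}$ have norm at most γ. The ordered singular values of A and of B ⊕ I then agree within the factor γ².

*Encoding* sends h to $f=U(h;0)$. *Decoding* sends u to the first block x of Vu. By (5),

$$\|Bx-h\|\le\gamma\|Au-f\|,\qquad \|f\|\le\gamma\|h\|.\tag{6}$$

Representations can be composed. Their distortions multiply, and their encoding and decoding maps compose.

**Lemma 3.1.** *Split the variables of A as (x; z). Suppose that some rows of A, called pivot rows, form a matrix $(A_1\ A_2)$ with $A_2$ invertible. Suppose also that*

$$A(x;-A_2^{-1}A_1x)=WBx\quad\text{for all }x,$$

*where W vanishes in the pivot rows and $W^*W=w^2I$ with w > 0. Then A represents B with distortion bounded by a polynomial in $\|A\|$, $\|A_2^{-1}\|$, w, and 1/w. Encoding is multiplication by W, and decoding is restriction to x.*

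*Proof.* Set $V(x;z)=(x;A_1x+A_2z)$ and $Yr=A(0;A_2^{-1}r)$. Then $AV^{-1}(x;r)=WBx+Yr$, which is (5) with $U=(W\ Y)$. If P selects the pivot rows, then PW = 0 and PY = I. Hence $U^-f=(w^{-2}W^*(f-YPf);Pf)$ is a left inverse. These formulas give the norm bounds. ∎

**Lemma 3.2.** *Every ℓ-sparse B of order m is represented, with distortion $\ell^{O(1)}$, by a square matrix C of order $O(m\ell^2)$ with entries in {0, ±1} and at most three nonzeros in each row and column. Construction, encoding, and decoding take $m\ell^{O(1)}$ operations.*

*Proof.* Expand the entries in binary, so that each $(Bx)_i$ is a signed sum of at most ℓ(ℓ+1) terms $2^{-l}x_j$. For each j, produce the terms involving $x_j$ by a tree of $O(\ell^2)$ copying and halving gates. For each i, combine the terms by a chain of signed additions. Insert copies so that a halved value is used at most once and any other value at most twice.

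A copy or addition contributes one unknown t and one equation, $t-s=0$ or $t\pm s\pm s'=0$. A halving contributes two unknowns and the equations $t-t'=0$ and $t+t'-s=0$. These are the pivot rows. Append m rows that read off Bx. The resulting matrix C has the required pattern.

The pivot block $A_2$ is block triangular with invertible diagonal blocks. A unit change in the right side of one gate equation changes $O(\ell^3)$ unknowns, each by at most ℓ+1. Each unknown is affected by $O(\ell^3)$ equations. Thus $\|A_2^{-1}\|=\ell^{O(1)}$, and Lemma 3.1 applies. ∎

By adding an identity block, we may give C any larger order. In particular, its order may be chosen to depend only on m and ℓ.

### 3.2. Several coils and a variable mask

**Theorem 3.3.** *Let K ≥ 2, and let $s_1,\dots,s_K$ be continuous periodic functions with $s_1$ nowhere zero. Fix η > 0 and 1/K < ρ < 1. For every m and ℓ with $m\le2^\ell$, there are a power of two n, with $N=O(m\ell^4)$, and sensitivities $\tilde s_j$, with $\|\tilde s_j-s_j\|_\infty\le\eta$, that have the following property.*

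*For every ℓ-sparse B of order m, there is a mask with $\lceil\rho N\rceil$ frequencies for which (1) represents B with distortion $\ell^{O(1)}$. Construction, encoding, and decoding take $m\ell^{O(1)}$ operations.*

*If the $s_j$ are of class $C^p$ for a fixed integer p, one may require $\|\tilde s_j-s_j\|_{C^p}\le\eta$, with distortion $(m\ell)^{O(1)}$. Constants may depend on the array, η, ρ, and p.*

*Proof.* By Lemma 3.2, it suffices to represent C. Take its order to be $4^d=O(m\ell^2)$, where $1\le d=O(\ell)$. Index its rows and columns by $\Lambda=\{0,\dots,2^d-1\}^2$.

*Step 1: translation-invariant equations.* Classify the nonzeros of C by sign, by rank within their row, and by rank within their column. This gives

$$C=P_1+\dots+P_9-P_{10}-\dots-P_{18},$$

where each $P_i$ is a permutation matrix with some rows replaced by zero.

By the Beneš theorem [2, 17], every permutation of the strings of 2d bits is a product of 4d−1 permutations, each of which changes at most one prescribed bit. The prescribed bits are 1, 2, …, 2d, …, 2, 1, and the factors can be found in $O(d4^d)$ operations.

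Thus $P_ix$ is obtained from x through a chain of 4d−1 arrays indexed by Λ. At each q ∈ Λ, an array z is determined from its predecessor z′ by setting one of the following four forms to zero:

$$z(q)-z'(q),\quad z(q)-z'(q-v),\quad z(q)-z'(q+v),\quad z(q).\tag{7}$$

The vector v depends only on the stage, and $\|v\|_\infty\le2^{d-1}$.

Number the arrays $z_1=x,z_2,\dots$. Give a separate positive type number to each of the four forms for each array other than x. Give one further type number to the signed sum of the 18 final arrays at q. Choose an integer Q = O(d) larger than all array and type numbers. The form of type r at q can be written as

$$\sum_{t,v}c(r,t,v)\,z_t(q-v).$$

The coefficients lie in {0, ±1}, only J = O(d) of them are nonzero, and they do not depend on C.

Let $C_1$ be the square matrix whose rows are the selected forms (7) and all the final sums. Its rows involve only positions in Λ, and $\|C_1\|=O(1)$. Use the selected forms as pivot rows. Along each chain, the pivot block is block bidiagonal, with identity blocks on the diagonal and blocks of norm at most one below it. Its inverse therefore has norm at most 4d. By Lemma 3.1, $C_1$ represents C with distortion $\ell^{O(1)}$.

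*Step 2: a single convolution.* Set $g_1=1$. For j ≥ 2, approximate $s_j/s_1$ by a trigonometric polynomial $g_j$ such that $\|s_1g_j-s_j\|_\infty\le\eta/2$. Let the integer β exceed the degree of every $g_j$ in each variable, and put $R=\beta Q2^d$.

Place the columns and rows of $C_1$ at frequencies according to

$$\text{column }(t,q)\mapsto\beta\big(Qq+(t,0)\big),\qquad \text{row }(r,q)\mapsto\beta\big(Qq+(0,r)\big).$$

Call the resulting sets X and E, respectively. They lie in $[0,R)^2$, and their distance in the maximum norm is at least β. Define

$$\psi=\frac1J\sum_{r,t,v}c(r,t,v)\,e_{\beta(Qv+(-t,r))}.$$

Then |ψ| ≤ 1, and all frequencies of ψ have maximum norm at most R. Since 0 < r, t < Q, the vector $Qv+(-t,r)$ determines (r, t, v). Hence, for n > 2R, the submatrix with rows E and columns X of multiplication by ψ, written in the Fourier basis, is exactly $C_1/J$.

*Step 3: the sensitivities and mask.* Let n be the least power of two for which n/R exceeds a sufficiently large constant depending on K and ρ. Then $N=O(d^24^d)=O(m\ell^4)$. Put

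$$w=\lceil n/K\rceil,\qquad \tau_j=(-(j-1)w,\,6R),\quad 2\le j\le K.$$

For a small constant δ ∈ (0, 1], set

$$\tilde s_1=s_1,\qquad \tilde s_2=s_1(g_2+\delta\psi+\delta e_{\tau_2}),\qquad \tilde s_j=s_1(g_j+\delta e_{\tau_j})\quad(j\ge3).\tag{8}$$

These functions are within η of the given ones and do not depend on B. With coordinates read modulo n, define

$$\Box=[-2R,2R]^2,\qquad Z=(\Box\setminus E)\cup\bigcup_{j=2}^K(X+\tau_j),$$

$$\Gamma=\{\xi:\ \xi_1\in[-R,w+R)\ \text{ or }\ \xi_2\in[-15R,15R]\}.$$

Every point of Z has second coordinate in [−2R, 7R]. Choose the sampled set Ω so that

$$\Gamma\setminus Z\subseteq\Omega\subseteq\mathbb Z_n^2\setminus Z.\tag{9}$$

Since $|\Gamma|/N\le1/K+O(R/n)$ and $|Z|/N=O(R/n)$, we can arrange $|\Omega|=\lceil\rho N\rceil$. Note that Ω contains E and is disjoint from X.

*Step 4: elimination of the other frequencies.* Change variables to $y=\mathcal FS_1u$, at a constant cost in distortion. At ξ ∈ Ω, coil 1 measures y(ξ). Coil j ≥ 2 measures $\delta y(\xi-\tau_j)$ plus a combination of values of y within maximum-norm distance R of ξ.

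We assign a pivot row to every ξ ∉ X.

(a) If ξ ∈ Ω, use coil 1 at ξ.

(b) If $\xi\in X+\tau_j$, use coil 2 at $\xi+\tau_2$. All points within distance R of that location have second coordinate in [11R, 14R], so they are sampled.

(c) If ξ ∉ Ω ∪ Z, then ξ ∉ Γ. Choose j ≥ 2 so that $\xi+\tau_j$ has first coordinate in [0, w), and use coil j there. Points within distance R of that location belong to Γ. Their second coordinates are more than 8R from zero modulo n, so they avoid Z and are sampled.

(d) If $\xi\in\Box\setminus(X\cup E)$, use coil 2 at $\xi+\tau_2$. Points within distance R of that location have second coordinate in [3R, 9R], so they fall under (a) or (b). The location itself is sampled. Indeed, it is not in $X+\tau_2$ because ξ ∉ X. It is not in $X+\tau_j$ for j ≥ 3 because (j−2)w is more than 3R from zero modulo n.

In the order (a)–(d), the pivot block is block triangular with diagonal blocks I, δI, δI, δI. The acquisition matrix has norm O(1), so the inverse of this block has norm $O(\delta^{-3})$. No pivot row involves a variable in X. Thus the pivot rows vanish exactly when y is supported on X.

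For such y, the full Fourier data of each coil are supported in $\Box\cup\bigcup_j(X+\tau_j)$. The only sampled points of this set are those of E. The functions $g_j$ contribute nothing there because X and E are at least β apart. The translates $X+\tau_j$ also miss E. The data therefore consist of $(\delta/J)C_1y_X$ on coil 2 at E, and zeros elsewhere.

Lemma 3.1 shows that A represents $C_1$ with distortion polynomial in ℓ/δ. Composing the representations proves the first assertion. Encoding is a scaled insertion of coordinates. Decoding requires multiplication by $S_1$, one Fourier transform, and a restriction.

For the $C^p$ assertion, choose the $g_j$ by approximation in $C^p$. All added frequencies in (8) are O(n), so it suffices to take δ to be a small constant times $n^{-p}$. ∎

The threshold 1/K cannot be lowered, since A cannot be injective when it has fewer than N rows.

### 3.3. One coil and a fixed mask

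We next store B in the sensitivity. If $S_1$ is the indicator of a pixel set T, then the columns of A indexed by T form a submatrix $A_T$ of $\mathcal F$, and the other columns vanish.

We use the following consequence of the theorem of Moser and Tardos [13], obtained by giving each event a weight equal to twice its probability. Consider finitely many events determined by independent variables. Suppose that for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most 1/4. Then repeatedly resampling an event that occurs finds an assignment avoiding all the events. The expected number of resamplings is at most four times the sum of all their probabilities.

**Theorem 3.4.** *For every m and ℓ with $m\le2^\ell$, there are a number $\gamma=\ell^{O(1)}2^{O(\sqrt{\log m})}$, a square grid with N ≤ mγ, and a mask with the following property. For every ℓ-sparse B of order m, there is a pixel set T such that $A_T$ represents B with distortion γ. The mask is a union of regular Cartesian lattices. Construction, encoding, and decoding take O(mγ) expected operations.*

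*Proof.* It suffices to represent the matrix C of Lemma 3.2. In this proof, m denotes its order, which we may assume is large. Put

$$k=2\big\lfloor\tfrac14\sqrt{\log_2m}\big\rfloor\ge8,\qquad q=m^{1/(k-2)}.$$

Then $16^k\le q=2^{O(k)}$. Choose distinct primes $p_1,\dots,p_k$ in $[\sqrt q,2\sqrt q]$, which is possible for large m, and let $n=p_1\cdots p_k$. We have $N\le(4q)^k=m2^{O(k)}$.

*Step 1: line sums.* Identify $\mathbb Z_n^2$ with $\prod_l\mathbb Z_{p_l}^2$. A *line* is obtained by fixing all but one of these k coordinates. Let L map an image to its sums over all lines. Let the mask consist of the ξ that are congruent to (0, 0) modulo at least one $p_l$.

The matrix $L^*L$ is the Fourier multiplier

$$\xi\mapsto\sum_{l:\ \xi\equiv0\ (\mathrm{mod}\ p_l)}p_l^2.$$

It vanishes off the mask and lies in [q, 4kq] on the mask. Hence

$$L=\Theta M\mathcal F,\tag{10}$$

where Θ is injective with singular values in $[\sqrt q,2\sqrt{kq}]$.

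*Step 2: a configuration of words.* We first work with words of length k over an alphabet with two letters $\mathsf a_j,\mathsf b_j$ for each column of C and one letter $\mathsf c_i$ for each row. Lines of words are defined in the same way. Bold letters denote constant words.

If words v and v′ differ in every position, define

$$\phi(v,v')=\bigotimes_{l=1}^k(\mathbf 1_{v_l}-\mathbf 1_{v'_l}).$$

This function takes values ±1 on the vertices of a k-dimensional cube, and all its line sums vanish. Since k is even, it equals 1 at both v and v′.

For each nonzero $C_{ij}$, choose a *port* $\pi_{ij}\in\{\mathsf a_j,\mathsf b_j\}^k$ as follows. If this is the rth nonzero of column j, put $\mathsf b_j$ in position 2r−1, and also in position 2r when $C_{ij}=-1$. Put $\mathsf a_j$ elsewhere. Distinct ports of a column differ in at least two positions, and $\phi(\mathbf a_j,\mathbf b_j)(\pi_{ij})=-C_{ij}$. Set

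$$\chi_j=\phi(\mathbf a_j,\mathbf b_j)+\sum_{i:\,C_{ij}\ne0}C_{ij}\,\phi(\pi_{ij},\mathbf c_i).$$

We call the first cube the *main cube* and the others *connectors*. The function $\chi_j$ has zero line sums, vanishes at the ports, and satisfies $\chi_j(\mathbf a_j)=1$ and $\chi_j(\mathbf c_i)=C_{ij}$.

Let $T_j$ be its support with the words $\mathbf c_i$ removed. These sets are disjoint, $|T_j|\le2^{k+2}$, and $\chi_j=\pm1$ on $T_j$. Put $T=\bigcup_jT_j$.

Consider a line that meets $T_j$ and contains no $\mathbf c_i$. Its fixed letters include a letter of column j, so it meets no other $T_{j'}$. We claim that it contains exactly two points of $T_j$.

- If its fixed letters include $\mathsf c_i$, these are the two vertices of the corresponding connector on the line.
- Otherwise the line contains two vertices of the main cube, at most one of which is a port. If one is a port, that vertex is absent from $T_j$, and exactly one other vertex of its connector lies on the line.

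The values of $\chi_j$ at the two points are opposite, because its line sum is zero.

Join each such pair by an edge. The resulting graph on $T_j$ is connected. Indeed, a k-cube remains connected after three vertices are deleted, and any line through a port joins its connector to the main cube.

Take as pivot rows the lines of a spanning tree of each $T_j$, and take $x_j=u(\mathbf a_j)$ as the retained variables. Solving outward from the roots shows that the pivot block has an inverse of norm at most $2^{k+2}$. For u supported on T, the pivot rows vanish exactly when

$$u=\sum_jx_j\chi_j-\sum_i(Cx)_i\mathbf 1_{\mathbf c_i}.$$

In that case Lu = WCx, where $Wh=-L\sum_ih_i\mathbf 1_{\mathbf c_i}$. This matrix vanishes on the pivot rows and satisfies $W^*W=kI$.

*Step 3: placement in the grid.* Assign to each letter an independent uniform element of $\prod_l\mathbb Z_{p_l}^2$. Map a word to the pixel whose lth coordinate is the lth coordinate assigned to its lth letter.

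Let $\mathscr L$ be the set of lines meeting $T\cup\{\mathbf c_1,\dots,\mathbf c_m\}$. A *collision* is the event that two distinct parallel lines in $\mathscr L$ map into the same grid line.

Each letter is fixed in at most $D=k2^{k+1}$ lines of $\mathscr L$, so $|\mathscr L|\le3mD$. Each line has at most three distinct fixed letters. A collision has probability at most 1/q, and at most $q^{1-k}$ if the two lines share no fixed letter. Thus the probabilities of collisions involving a given letter sum to at most

$$D\big(3D/q+3mDq^{1-k}\big)=6D^2/q\le1/24.$$

Each collision involves at most six letters. The Moser–Tardos theorem therefore gives an assignment without collisions after O(m) expected resamplings. A table indexed by grid lines allows each resampling to be performed in $2^{O(k)}$ operations.

Without collisions, the words of $T\cup\{\mathbf c_1,\dots,\mathbf c_m\}$ have distinct images, and all their incidences with lines are preserved. Step 2 and Lemma 3.1 then show that $L_T$ represents C with distortion $2^{O(k)}$.

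The matrix U supplied by that lemma has range contained in the range of L. By (10), replacing U by $\Theta^+U$ and $U^-$ by $U^-\Theta$ gives the required representation by $A_T$, where $\Theta^+$ is the pseudoinverse. Encoding is $h\mapsto-M\mathcal F\sum_ih_i\mathbf 1_{\mathbf c_i}$, and decoding reads m pixels. ∎

## 4. Complexity analysis

We now compare exponents. Throughout, K and the magnitudes of the sensitivities are bounded by constants.

To *solve* one of (2)–(4), with objective Φ, will mean only to find a point at which

$$\Phi-\min\Phi\le\tfrac18\big(\Phi(0)-\min\Phi\big).\tag{11}$$

The input includes κ ≥ 1 such that the nonzero eigenvalues of $A^*A$ are at least 1/κ. For (4), this requirement applies instead to $A^*A+(\alpha/\lambda)I$. A pair (a, c), with a ≥ 1 and c ≥ 0, is *attainable* if for every ε > 0 the problem can be solved in $O(N^{a+\varepsilon}\kappa^{c+\varepsilon})$ operations.

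The *sparse problem* is to find x with $\|Bx-h\|\le\|h\|/2$, given a nonsingular ℓ-sparse B of order m, a vector h, and $\kappa\ge\max\{1,\|B^{-1}\|^2\}$. Here attainability means a bound of $m^{a+\varepsilon}\kappa^{c+\varepsilon}\ell^{O(1)}$ for every ε > 0.

Conjugate gradients attains (1, 1/2) and (2, 0) for the sparse problem, and hence every pair with a + 2c ≥ 2. We know of no algorithm attaining a pair with a + 2c < 2.

**Theorem 4.1.** *Fix an array, η, and ρ as in Theorem 3.3. Let $\mathcal C$ consist of the instances on power-of-two grids with $\lceil\rho N\rceil$ sampled frequencies and sensitivities uniformly within η of this array. Let $\mathcal C_1$ consist of the single-coil instances with a binary sensitivity, on arbitrary square grids.*

*(i) If (a, c) is attainable for any one of (2), (3), and (4), on either $\mathcal C$ or $\mathcal C_1$, then it is attainable for the sparse problem. For c = 0 and a $C^p$ array, this remains true when $\mathcal C$ is defined by closeness in $C^p$.*

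*(ii) If (a, c) is attainable for the sparse problem, then it is attainable for (4) on power-of-two grids.*

*In particular, (4) on $\mathcal C$ and the sparse problem have the same attainable pairs.*

*Proof.* (i) Represent B by Theorem 3.3 or 3.4, and put $\kappa_1=\gamma^4\kappa$. The nonzero singular values of A are at least $\kappa_1^{-1/2}$. Thus every nonzero f in the range of A equals $A\bar u$ for some $\bar u$ with $\|\bar u\|^2\le\kappa_1\|f\|^2$.

For (4), take v = 0 and $\lambda/\alpha=8\kappa_1$. For (2) and (3), take any λ, α > 0 and scale f so that $\lambda\|f\|\ge8\sqrt{8N\kappa_1}$. Evaluating at $\bar u$, or at $(\bar u,\bar u)$, gives in each case

$$\min\Phi\le\lambda\|f\|^2/8,\qquad \Phi(0)=\lambda\|f\|^2.$$

Since $\Phi\ge\lambda\|Au-f\|^2$, condition (11) implies $\|Au-f\|\le\|f\|/2$. This inequality persists when the scaling is undone.

The residual again lies in the range of A, so we can repeat the procedure on it. Start with $f=U(h;0)$. After $O(\log(2\gamma))$ calls, the sum u of the corrections satisfies $\|Au-f\|\le\|f\|/(2\gamma^2)$. By (6), decoding solves the sparse problem.

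Each call may use the bound $8\kappa_1$. Both N/m and γ are at most $m^{o(1)}\ell^{O(1)}$, so the exponents are preserved. In the $C^p$ case, γ is polynomial in mℓ. When c = 0, this loss is absorbed by decreasing ε.

(ii) Put μ = α/λ. If μ > 1, a bounded number of gradient steps suffices. Otherwise set $G=(A;\sqrt\mu I)$ and $t=\kappa^{-1/2}$, and consider the classical augmented system [3]

$$\begin{pmatrix}tI&G\\G^*&0\end{pmatrix}\begin{pmatrix}z\\u\end{pmatrix}=\begin{pmatrix}0\\-(A^*f+\mu v)/t\end{pmatrix}.\tag{12}$$

Its u-component is the minimizer $u_\star$ of (4). The eigenvalues of its matrix are t and $(t\pm\sqrt{t^2+4s^2})/2$, where s ≥ t runs over the singular values of G. Its inverse therefore has norm at most $2\sqrt\kappa$.

The radix-two FFT applies this matrix in O(log N) layers of width O(N). Each layer has a bounded number of nonzeros per row and column. All layers have norm O(1), and all but a bounded number are unitary. Introduce an unknown and a pivot equation for each intermediate value. The inverse of the pivot block has norm O(log N).

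By Lemma 3.1, after scaling and separating real and imaginary parts, (12) reduces to a real system $B_0x=h$ of order O(N log N). Its entries lie in [−1, 1], it has a bounded number of nonzeros per row and column, and $\|B_0^{-1}\|\le\sqrt\kappa(\log N)^{O(1)}$.

Round $B_0$ to an ℓ-sparse B, with $\ell=O(\log(N\kappa))$, so that $\|B-B_0\|\,\|B_0^{-1}\|\le1/10$. A vector x that halves the residual for B satisfies $\|x\|\le\frac53\|B_0^{-1}\|\|h\|$. Therefore $\|B_0x-h\|\le\frac23\|h\|$.

After $O(\log(N\kappa))$ refinements, the relative residual is below any fixed inverse power of Nκ. The right side of (12) has norm $O(\sqrt\kappa\|u_\star\|)$, so the relative error in u can also be made this small. Since $\Phi(u)-\min\Phi=\lambda\|G(u-u_\star)\|^2$, condition (11) follows. ∎

*Remark.* Two easy cases of (4) explain the hypotheses. For one coil with $|s_1|$ bounded away from zero, substitute $u'=S_1u$. The normal matrix is then within constant factors of $\mathcal F^*(M^*M+\mu I)\mathcal F$, so O(N log N) operations suffice. For sensitivities that are trigonometric polynomials of fixed degree, the normal matrix couples only nearby frequencies, and nested dissection [8] takes $O(N^{3/2})$ operations. Thus neither the zeros in Theorem 3.4 nor the perturbation in Theorem 3.3 can be dispensed with in general, unless sparse systems admit subquadratic algorithms.

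The representation also gives an unconditional limit on the linear convergence theorem of [4].

**Corollary 4.2.** *The class $\mathcal C$ contains injective matrices A, for arbitrarily large N, such that*

$$0<\sigma\le\lambda\exp(-c_0N/\log^4N),$$

*where $c_0>0$ depends only on $\mathcal C$. For f = 0, the minimizer of (3) is zero, and for every i ≥ 1 the exact AM iterates satisfy*

$$\sup_{u^0\ne0}\frac{\|u^i\|}{\|u^0\|}=\left(\frac{2\alpha}{2\alpha+\sigma}\right)^i.$$

*Proof.* Let B have diagonal entries 1/2, subdiagonal entries −1, and no other nonzeros. Its inverse has an entry $2^m$. Apply Theorem 3.3 with $\ell=\lceil\log_2m\rceil$. Then $0<\sigma\le2\lambda\gamma^44^{-m}$ and $m\le N=O(m\log^4m)$, which gives the first assertion.

The upper bound on the supremum is [4, Theorem 4.1]. For the lower bound, the denoising step moves its argument by at most $\sqrt{8N}/(2\alpha)$. The least squares step multiplies by the contraction $(I+(\lambda/\alpha)A^*A)^{-1}$, whose largest eigenvalue is $2\alpha/(2\alpha+\sigma)$. Take $u^0$ along a corresponding eigenvector and let its norm tend to infinity. The accumulated denoising displacements stay bounded, and the assertion follows. ∎

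## 5. Conclusions

Two constructions were given that place an arbitrary sparse matrix inside a PPI matrix with small losses in size and conditioning. The first varies only the mask, using a slightly perturbed array of two or more coils. The second varies only the support of a single sensitivity. It follows that a method for (2), (3), or (4) that works throughout either class and attains a + 2c < 2 would improve on conjugate gradients for general sparse systems. Short of such an advance, better exponents require assumptions beyond (1), such as a regular mask or band-limited sensitivities.
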